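\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,tcolorbox,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pidata}{\pi_{\mathrm{data}}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\piopt}{\pi_{\mathrm{opt}}}
\newcommand{\eN}{\varepsilon_N}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
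\newcommand{\DZ}{\texttt{DZPO}}
\newcommand{\PEPO}{\texttt{PEPO}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{Competing with every covered policy in preference optimization:\\ optimal rates and optimal ensemble size for general policy classes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \DZ{} (\emph{Dead-Zone Preference Optimization}), an ensemble method for offline learning from preferences that fits no reward model and needs no information about the data-generating distribution $\pidata$. Barla, Nevali, Viano and Cevher proved single-policy concentrability bounds under these two constraints for tabular problems, and asked whether general policy classes can be handled. We prove both their $1/\sqrt N$ rate and their $1/(\beta N)$ rate for arbitrary finite classes, against all comparators at once. The bound is minimax optimal up to a universal constant. In the tabular case it lowers the dependence on the number of responses from quadratic to linear. We also determine the optimal ensemble size: for reward range $R$ and regularization $\beta\ll R$, it is necessary and sufficient to consult $\Theta(R^2/\beta^2)$ models per response. Training uses unlabeled responses generated by the ensemble, but no new preference labels.
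\end{abstract}

\section{Introduction}

Direct Preference Optimization (DPO) \citep{rafailov} trains a language model on pairwise comparisons without first fitting a reward. Like reward-based training \citep{gao}, it can \emph{over-optimize}, moving probability to responses about which the data say little. In theory, robustness to this failure is expressed by a bound that holds against any comparator $\pi^\star$ and depends only on how well the data cover that comparator.

Pessimistic variants of DPO have such bounds when the data-generating distribution $\pidata$, or a policy that it covers, is known \citep{huang,liu}. \citet{barla} dispensed with this knowledge. Their algorithm \PEPO{} aggregates an ensemble of DPO-style policies. For prompts $\X$, responses $\A$, rewards in $[0,R]$ and $N$ comparisons, their main theorem bounds the KL-regularized suboptimality by
\begin{equation}\label{eq:pepo}
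\widetilde{\mathcal O}\left(\min\left\{\sqrt{\frac{C^\star e^{R}|\X||\A|^2\log\delta^{-1}}{N}},\ \frac{C^\star_\infty e^{R}|\X||\A|^2\log\delta^{-1}}{\beta N}\right\}\right),
\end{equation}
where $C^\star$ and $C^\star_\infty$ are concentrability coefficients of $\pi^\star$. The bound is informative only when $N$ exceeds the number of possible comparisons, and they name the extension to general policy classes as their main open problem.

The fast rate is the harder half of this extension. For general classes, the $1/N$ bounds that we know of take $\pidata$ as given and use a coverage coefficient that can be much larger than $C^\star_\infty$ \citep{zhao}. They also compare only with the regularized optimum. That policy has the same support as the starting model, so its concentrability is infinite as soon as $\pidata$ omits one response. We therefore ask:

\begin{tcolorbox}[colback=blue!10!white,colframe=blue!80!black]
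\textbf{Question:} For a general policy class and an unknown $\pidata$, can an ensemble attain both rates in \eqref{eq:pepo} against every comparator? If so, how large must the ensemble be?
\end{tcolorbox}

We answer both parts. The main idea is to be pessimistic only about errors larger than a constant fraction of $\beta$, because the curvature of the KL term already pays for smaller ones. This leads to a training loss with a \emph{dead zone} around the origin.

\paragraph{Statistical contribution} Theorem~\ref{thm:main} replaces $|\X||\A|^2\log\delta^{-1}$ in \eqref{eq:pepo} by $\log(3|\Pi|/\delta)$ for any finite realizable class $\Pi$, with no hidden logarithms. The class need not be convex, and the theorem also covers classes that miss the optimal policy. For tabular problems it saves a factor $|\A|$ (Corollary~\ref{cor:tab}). Theorem~\ref{thm:rate} gives a matching lower bound, including the factor $e^R$.

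\paragraph{Algorithmic contribution} \DZ{} consults $\mathcal O(1+R^2/\beta^2)$ members of $\Pi$ to answer a prompt, whatever $N$ and $|\Pi|$ are. If an additive error $\rho$ is tolerated, this falls to $\mathcal O(1+R^2/(\beta(\beta+\rho)))$. Theorem~\ref{thm:width} shows that both sizes are optimal among all aggregation rules. Training costs more than in \PEPO{}: it runs in rounds, draws members from a Gibbs distribution over $\Pi$, and generates $N/2$ unlabeled responses. Theorem~\ref{thm:erm} replaces the Gibbs draws by $\widetilde{\mathcal O}(R^2/\beta^2)$ loss minimizations, at the price of an extra $1/N$ term. We report no experiments.

\paragraph{Paper Organization} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:algo} gives the algorithm, its guarantees and the steps of the analysis. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:related} discusses earlier work. The appendices contain all proofs.

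\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{barla}. The sets $\X$ and $\A$ are finite but may be arbitrarily large. A policy maps prompts to distributions over responses. The learner knows a starting model $\piref$ with full support and the numbers $\beta,R>0$. It does not know the prompt distribution $\nu_0$, the policy $\pidata$ or the reward $r^\star:\X\times\A\to[0,R]$. Write $\Delta_r(x,a,b)=r(x,a)-r(x,b)$ and $\sigma(u)=1/(1+e^{-u})$.

\begin{definition}[Bradley--Terry data]
The dataset consists of $N=2T$ independent records $(X_n,A_n^+,A_n^-)$. To form a record, draw $X\sim\nu_0$ and two independent responses $A,B\sim\pidata(\cdot|X)$. Set $(A^+,A^-)=(A,B)$ with probability $\sigma(\Delta_{r^\star}(X,A,B))$, and $(A^+,A^-)=(B,A)$ otherwise.
\end{definition}

For a function $g(x,a,b)$, which may ignore $b$, let
\[
\ip{\pi}{g}=\sum_{x,a,b}\nu_0(x)\pi(a|x)\pidata(b|x)g(x,a,b),\qquad \|g\|^2=\ip{\pidata}{g^2}.
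\]
Let $\KL(\pi,p)=\ip{\pi}{\log(\pi/p)}$. The objective is
\[
J_\beta(\pi)=\ip{\pi}{r^\star}-\beta\KL(\pi,\piref),
\]
and its maximizer is $\piopt\propto\piref\,e^{r^\star/\beta}$. The coverage of a comparator $\pi^\star$ is measured by
\[
C^\star=\sum_{x,a}\nu_0(x)\frac{\pi^\star(a|x)^2}{\pidata(a|x)},\qquad C^\star_\infty=\max_{x,a}\frac{\pi^\star(a|x)}{\pidata(a|x)},
\]
with $0/0=0$. These satisfy $1\le C^\star\le C^\star_\infty\le\infty$.

\paragraph{Direct Preference Optimization} A policy $p$ with full support has the implicit reward $r_p=\beta\log(p/\piref)$. DPO maximizes the Bradley--Terry likelihood of $r_p$ over a class $\Pi$. Since $J_\beta(\pi)=\ip{\pi}{r^\star-r_p}-\beta\KL(\pi,p)$ for every $\pi$, we have
\begin{equation}\label{eq:identity}
J_\beta(\pi^\star)-J_\beta(p)=\ip{\pi^\star-p}{r^\star-r_p}-\beta\KL(\pi^\star,p).
\end{equation}
We often use that $\ip{\pi^\star-p}{g}=0$ when $g$ does not depend on $a$.

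\begin{assumption}\label{ass}
The class $\Pi$ is finite. Each $\pi\in\Pi$ has full support and satisfies $|\Delta_{r_\pi}|\le R$. For a known $\xi\ge0$, there are $\pi^\circ\in\Pi$ and $\kappa:\X\to\mathbb R$ such that
\[
\zeta(x,a):=r^\star(x,a)-r_{\pi^\circ}(x,a)-\kappa(x)\ge0\quad\text{for all }x,a,\qquad\text{and}\qquad\|\zeta\|\le\xi .
\]
\end{assumption}

If $\piopt\in\Pi$, we may take $\xi=0$, and we call the instance \emph{realizable}. The assumption is weaker than realizability even at $\xi=0$, since $\pi^\circ$ may undervalue responses that $\pidata$ never produces.

\paragraph{Limitations of pointwise pessimism} \PEPO{} centers each implicit reward using the records that share the test prompt, and then takes a pointwise minimum. With a general class, the test prompt typically has no such records. Moreover, each member may be accurate on average while their pointwise minimum is poor, because different members err in different places. We will enforce pessimism only on average over the responses that the ensemble produces.

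\section{The algorithm}\label{sec:algo}

\DZ{} (Algorithm~\ref{alg}) uses one half of the data to find the policies that explain the preferences. It uses the other half, without labels, to build pessimistic ensembles from them.

\subsection{Creating the candidate set}

Let $\cL(r)=-\sum_{n=T+1}^N\log\sigma(\Delta_r(X_n,A_n^+,A_n^-))$. For a radius $\iota$, define
\begin{equation}\label{eq:V}
\hat\pi\in\argmin_{\pi\in\Pi}\cL(r_\pi),\qquad \V=\{\pi\in\Pi:\cL(r_\pi)\le\cL(r_{\hat\pi})+3\iota\}.
\end{equation}
Thus $\hat\pi$ is the ordinary DPO solution, and $\V$ is a sublevel set of the DPO loss.

\subsection{Pessimism with a dead zone}

The DPO margin of $\pi$ relative to $\hat\pi$, and the corresponding \emph{dead-zone loss}, are
\[
g_\pi(x,a,b)=\beta\log\frac{\pi(a|x)}{\hat\pi(a|x)}-\beta\log\frac{\pi(b|x)}{\hat\pi(b|x)},\qquad
f_\pi=\phi(g_\pi),\qquad \phi(u)=\operatorname{sign}(u)\Big(|u|-\frac{\beta}{16}\Big)_+ .
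\]
We have $|f_\pi|\le|g_\pi|\le2R$. The loss is evaluated with $a$ generated by the current ensemble and $b$ taken from the dataset. It therefore favors members that rate the ensemble's own responses poorly.

Without the dead zone, the loss would be of first order in the estimation error, even on covered responses. With it we have $|\phi(u)|\le4u^2/\beta$, which is the source of the fast rate. The ignored part of the margin is at most $\beta/16$, and the negative term in \eqref{eq:identity} will absorb it.

\begin{algorithm}[t]
\caption{\DZ}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Require:} radius $\iota$, ensemble size $L$, step size $\eta$.
\STATE Compute $\hat\pi$ and $\V$ by \eqref{eq:V}.
\FOR{$t=1,\dots,T$}
\STATE Draw $\pi_t^1,\dots,\pi_t^L$ independently from $q_t(\pi)\propto\mathbf 1\{\pi\in\V\}\exp\big(-\eta\sum_{s<t}f_\pi(Z_s)\big)$.
\STATE Let $p_t(a|x)\propto\prod_{\ell=1}^L\pi_t^\ell(a|x)^{1/L}$, and generate $A_t\sim p_t(\cdot|X_t)$.
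\STATE Choose $B_t$ from $A_t^+,A_t^-$ by a fair coin, and set $Z_t=(X_t,A_t,B_t)$.
\ENDFOR
\STATE \textbf{Output:} $\piout=\frac1T\sum_{t=1}^Tp_t$.
\end{algorithmic}
\end{algorithm}

The fair coin erases the label, so $B_t\sim\pidata(\cdot|X_t)$. Given the past and the current ensemble, the mean of $g(Z_t)$ is then $\ip{p_t}{g}$.

\subsection{Sampling from the output policy}

To answer a prompt $x$, pick $t$ uniformly. Propose $a$ from the arithmetic mean of the $L$ distributions $\pi_t^\ell(\cdot|x)$, and accept it with probability equal to their geometric mean at $a$ divided by their arithmetic mean at $a$. Repeat with the same $t$ until acceptance. The ratio is at most one, so the accepted response has law $p_t(\cdot|x)$. A trial succeeds with probability at least $\sum_a\min_\ell\pi_t^\ell(a|x)$. As with the sampler of \citet{barla}, many trials may be needed when the members disagree.

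\subsection{Theoretical Guarantees}

For $\delta\in(0,1)$, define
\[
\iota=\log\frac{3|\Pi|}{\delta}+Ne^R\xi^2,\qquad \eN^2=\frac{e^R\iota}{N},\qquad
\cE(\pi^\star)=\min\left\{\sqrt{C^\star}\,\eN,\ \frac{C^\star_\infty\eN^2}{\beta}\right\}.
\]
For a tolerance $\rho\in[0,R]$, set
\begin{equation}\label{eq:params}
\alpha=\min\left\{1,\ \max\left\{\frac{\beta+\rho}{32R},\sqrt{\frac{\iota}{N}}\right\}\right\},\qquad
L=\left\lceil\frac{8R}{\alpha\beta}\right\rceil,\qquad \eta=\frac{\alpha}{96R}.
\end{equation}
No concentrability coefficient enters these parameters. Below, $c$ denotes a universal constant.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and run \DZ{} with the parameters above, for any $\beta>0$. Then $L\le\lceil256R^2/(\beta(\beta+\rho))\rceil$. With probability at least $1-\delta$, all policies $\pi^\star$, in $\Pi$ or not, satisfy
\[
J_\beta(\pi^\star)-J_\beta(\piout)\le\frac1T\sum_{t=1}^T\big(J_\beta(\pi^\star)-J_\beta(p_t)\big)\le c\,\cE(\pi^\star)+\rho .
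\]
In particular, for $\xi=\rho=0$,
\[
J_\beta(\pi^\star)-J_\beta(\piout)\le c\min\left\{\sqrt{\frac{C^\star e^R\log(3|\Pi|/\delta)}{N}},\ \frac{C^\star_\infty e^R\log(3|\Pi|/\delta)}{\beta N}\right\}.
\]
\end{theorem}

One may therefore keep a single ensemble $p_t$ chosen at random, and the bound holds in expectation over that choice.

\begin{corollary}[Tabular setting]\label{cor:tab}
For an unrestricted reward $r^\star:\X\times\A\to[0,R]$, \DZ{} run on a suitable class with $\rho=0$ satisfies Theorem~\ref{thm:main} with
\[
\eN^2\le\frac{e^R}{N}\Big(|\X||\A|\big(R+\log 2N\big)+\log(3/\delta)+1\Big).
\]
\end{corollary}

The notation in \eqref{eq:pepo} hides logarithms and polynomials in $R$. In that notation, the corollary replaces $|\X||\A|^2\log\delta^{-1}$ by $|\X||\A|+\log\delta^{-1}$ in both rates.

Because the comparator is arbitrary, the fast rate remains useful when $\piopt$ is not covered. Suppose that at each prompt $\piopt$ puts mass at most $\gamma\le1/2$ on responses with $\piopt/\pidata>K$. Conditioning $\piopt$ on the other responses gives a comparator with $C^\star_\infty\le2K$ and costs at most $-\beta\log(1-\gamma)$. Hence, for $\rho=0$,
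\[
J_\beta(\piopt)-J_\beta(\piout)\le2\beta\gamma+2cK\eN^2/\beta .
\]

The proof of Theorem~\ref{thm:main} has three steps. They use the notation
\[
m_\pi=|f_\pi|+|f_{\pi^\circ}|,\qquad w_\pi^{s}=f_\pi-f_{\pi^\circ}-s\,m_\pi\quad(s\in[0,1]),\qquad \alpha_0=\min\Big\{1,\frac{\beta}{32R}\Big\}.
\]
The number $\ip{p}{w^s_\pi}$ measures how much more $\pi$ values the responses of $p$ than $\pi^\circ$ does, after a discount proportional to $s$. Note that $m_\pi\le4R$, $|w_\pi^s|\le2m_\pi$ and $\alpha_0\le\alpha$.

\paragraph{Step 1: Pessimism on average} A member helps to produce the responses on which it is judged, which biases its loss. The ensemble size is chosen so that the discount covers this bias.

\begin{lemma}\label{lem:pess}
Condition on records $T+1,\dots,N$, and suppose that $\pi^\circ\in\V$. With probability at least $1-\delta/3$,
\[
\frac1{TL}\sum_{t=1}^T\sum_{\ell=1}^L\ip{p_t}{w^\alpha_{\pi_t^\ell}}\le\frac{192R\,\iota}{\alpha N}.
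\]
\end{lemma}

\paragraph{Step 2: From suboptimality to the dead-zone loss} The next lemma is deterministic. It bounds the first term of \eqref{eq:identity} without any coverage condition on $p$, and it uses only half of the available KL term.

\begin{lemma}\label{lem:conv}
Let $\pi\in\Pi$, and suppose that $\|g_\pi\|\le31\eN$ and $\|g_{\pi^\circ}\|\le31\eN$. For every policy $\pi^\star$ and every policy $p$ with full support,
\[
\ip{\pi^\star-p}{r^\star-r_\pi}\le\frac\beta2\KL(\pi^\star,p)+\ip{p}{w_\pi^{\alpha_0}}+c_0\,\cE(\pi^\star),
\]
where $c_0$ is a universal constant.
\end{lemma}

\paragraph{Step 3: Accuracy of the candidates} A standard likelihood argument supplies the hypotheses of the first two lemmas.

\begin{lemma}\label{lem:mle}
With probability at least $1-2\delta/3$, we have $\pi^\circ\in\V$ and $\|g_\pi\|\le31\eN$ for all $\pi\in\V$.
\end{lemma}

Appendix~\ref{app:upper} proves the three lemmas and combines them.

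\subsection{Training by minimization alone}\label{sec:erm}

The Gibbs draws can be replaced by a short sequence of constrained minimizations. Assume $\beta\le R$, and put
\[
\theta=\frac{\beta^2}{512R^2},\qquad S=\Big\lceil\frac{2\log N}{\theta}\Big\rceil,\qquad \lambda=\frac{1-\theta}{1-\theta/2}.
\]
Form the pairs $(X_i,B_i)_{i\le T}$ as in Algorithm~\ref{alg}, and take $S$ disjoint batches of size $\lfloor T/S\rfloor$. Start from $p_0=\hat\pi$. In round $t=1,\dots,S$, generate $A_i\sim p_{t-1}(\cdot|X_i)$ for each $i$ in batch $t$, and set
\[
\pi_t\in\argmin_{\pi\in\V}\sum_{i\in\text{batch }t}f_\pi(X_i,A_i,B_i),\qquad p_t\propto p_{t-1}^{1-\theta}\,\pi_t^{\theta}.
\]
The output $\piout$ mixes $p_1,\dots,p_S$ with weights proportional to $\lambda^{S-t}$. Only $S+1$ models are trained and stored.

\begin{theorem}\label{thm:erm}
Let Assumption~\ref{ass} hold, with $\beta\le R$ and $N\ge2S$. With probability at least $1-\delta$, all policies $\pi^\star$ satisfy
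\[
J_\beta(\pi^\star)-J_\beta(\piout)\le c\,\cE(\pi^\star)+c\,\frac{R^2S\log(3S|\Pi|/\delta)}{\beta N}.
\]
\end{theorem}

Up to logarithms, the extra term is $R^4\log(|\Pi|/\delta)/(\beta^3N)$. It involves neither concentrability nor $e^R$, but it can dominate when $\beta$ is small.

\subsection{Detailed comparison with earlier guarantees}

Table~\ref{tab} lists the closest results. The first three concern the unregularized reward. Among them, SPAC \citep{spac} already obtains a $1/\sqrt N$ rate for general classes using only samples from $\pidata$, with a weight tuned to the coverage coefficient. Our gains over it are the fast rate, the absence of such tuning and the sharp ensemble size.

\citet{zhao} prove a fast rate for general reward classes with a coefficient $D^2_{\pi^*}$ in place of $C^\star_\infty$, while their lower bound involves $C^\star_\infty$. \citet{ji} note that the ratio of the two can be of order $|\X||\A|$, and close the gap for tabular problems with observed rewards. Theorems~\ref{thm:main} and~\ref{thm:rate} close it for general classes with preference feedback. Finally, \citet{barla} state \eqref{eq:pepo} for any comparator, but their proof of the fast rate takes $\pi^\star=\piopt$. Ours has no such restriction.

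\begin{table}[ht]
\centering\small
\caption{Offline guarantees under single-policy coverage.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Class & Access to $\pidata$ & $1/N$ rate\\
\midrule
$\chi^2$PO \citep{huang} & general & equals $\piref$ & none\\
DPO+SFT \citep{liu} & convex & a covered policy & none\\
SPAC \citep{spac} & general & dataset only & none\\
\citet{zhao} & general & equals $\piref$ & with $D^2_{\pi^*}$, against $\piopt$\\
\PEPO{} \citep{barla} & tabular & dataset only & with $C^\star_\infty$, proof for $\piopt$\\
\DZ{} & general & dataset only & with $C^\star_\infty$, against every $\pi^\star$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lower}

\paragraph{The ensemble size is optimal} We count the models used to answer a prompt, and place no restriction on how their outputs are combined.

\begin{definition}[Width]
A possibly randomized method has \emph{width} $L$ if it accesses the class $\Pi=(\pi_j)_j$ only through queries $(j,x)\mapsto\pi_j(\cdot|x)$, as follows. During training it may query every member at every prompt of the dataset. To answer a test prompt, it may query at most $L$ members at that prompt, chosen adaptively.
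\end{definition}

DPO has width one. With ensembles of size $L$, both \PEPO{} and \DZ{} have width $L$.

\begin{theorem}\label{thm:width}
Let $\beta>0$ and $\rho\ge0$ satisfy $\beta+\rho\le R/80$, and let
\[
1\le L\le\frac{R^2}{6400\,\beta(\beta+\rho)}.
\]
For every $N$ and every method of width $L$, there is a realizable instance with $|\Pi|\le(R/\beta)^3$ on which
\[
\E\big[J_\beta(\pidata)-J_\beta(\piout)\big]\ge\beta+\rho .
\]
\end{theorem}

The comparator $\pidata$ has $C^\star=C^\star_\infty=1$, and the size of the class does not grow with $N$. The suboptimality of \DZ{} never exceeds $2R$, so Theorem~\ref{thm:main} with $\delta=1/N$ bounds its expected suboptimality on these instances by $\rho+o(1)$. The smallest width that permits a limiting error of $\rho$ is thus
\[
\Theta\left(\frac{R^2}{\beta(\beta+\rho)}\right).
\]
In particular, the logarithmic ensemble size of the tabular theory does not extend to general classes.

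\paragraph{The rate is optimal} The next result treats $C^\star$ and $C^\star_\infty$ as separate parameters.

\begin{theorem}\label{thm:rate}
Let $R\ge1$, $\beta>0$, $d\in\{1,2,\dots\}$, $2\le C\le C_\infty$ and $N\ge e^RdC_\infty^2/C$. For every algorithm, even one that knows $\nu_0$ and $\pidata$, there is a realizable instance with $|\Pi|=2^d$ such that $\piopt$ has $C^\star\le C$ and $C^\star_\infty\le C_\infty$, and with probability at least $1/7$,
\[
J_\beta(\piopt)-J_\beta(\piout)\ge\frac1{3072}\min\left\{\sqrt{\frac{Ce^Rd}{N}},\ \frac{C_\infty e^Rd}{\beta N}\right\}.
\]
\end{theorem}

The factor $e^R$, which \citet{barla} describe as conjecturally unavoidable, is therefore necessary in their setting. The instance uses the freedom to take $\piref$ far from $\pidata$.

\section{Related Work}\label{sec:related}

The problem and the use of policy ensembles for it come from \citet{barla}. Reward ensembles were studied empirically by \citet{coste}. Confidence sets built from the preference likelihood appear in \citet{zhan}, who obtain $1/\sqrt N$ rates against covered comparators with an explicit reward class. Our Lemma~\ref{lem:mle} is the usual Hellinger argument for such sets \citep{zhang}.

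Pessimism on average over the learner's own actions is due to \citet{xie} and \citet{cheng}. SPAC \citep{spac} brought it to preference optimization and is the closest algorithm to ours. It also contrasts generated responses with logged ones and updates its policy multiplicatively, but the contrast it analyzes is linear in the margin. \citet{song} use unlabeled generations to regularize DPO. Exponential weights over candidate rewards go back to \citet{syed}, and \citet{nguyen} sample a pessimistic critic from a posterior. The supermartingale in Lemma~\ref{lem:pess} is in the spirit of sequential aggregation \citep{audibert}. The ingredients that we have not seen elsewhere are the dead zone, the conversion in Lemma~\ref{lem:conv}, and the use of a discount to pay for a finite ensemble.

Fast rates under single-policy coverage were established by \citet{zhao}, sharpened for tabular bandits by \citet{ji}, and extended to tabular Q-learning by \citet{hao}. Their pessimistic algorithms use pointwise lower confidence bounds. Theorem~\ref{thm:rate} adapts the two-armed instances of \citet{zhao} to saturated comparisons. The instance in Theorem~\ref{thm:width} is related to the fact that boosting needs many weak hypotheses \citep{freund}.

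\section{Conclusions}

The tabular guarantee of \citet{barla} extends to general policy classes with unknown $\pidata$, at the minimax rate and against every comparator. The extension needs ensembles of size $\Theta(R^2/\beta^2)$. Two questions remain.

\paragraph{Cheaper training} We do not know whether a method that only minimizes losses can avoid the extra term in Theorem~\ref{thm:erm}. We also make no claim that the sampling or minimization steps run in polynomial time, even for tabular classes.

\paragraph{The exact tabular rate} Theorem~\ref{thm:rate} uses two responses per prompt. It does not show that $e^R$ must multiply $|\A|$ in Corollary~\ref{cor:tab}.

\begin{thebibliography}{99}\small
\bibitem[Audibert(2009)]{audibert} J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics}, 2009.
\bibitem[Barla et~al.(2026)]{barla} A. Barla, E. Nevali, L. Viano, and V. Cevher. Provably avoiding over-optimization in Direct Preference Optimization without knowing the data distribution. arXiv:2602.06239, 2026.
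\bibitem[Cheng et~al.(2022)]{cheng} C.-A. Cheng, T. Xie, N. Jiang, and A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. \emph{ICML}, 2022.
\bibitem[Coste et~al.(2023)]{coste} T. Coste, U. Anwar, R. Kirk, and D. Krueger. Reward model ensembles help mitigate overoptimization. arXiv:2310.02743, 2023.
\bibitem[Freund(1995)]{freund} Y. Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 1995.
\bibitem[Gao et~al.(2023)]{gao} L. Gao, J. Schulman, and J. Hilton. Scaling laws for reward model overoptimization. \emph{ICML}, 2023.
\bibitem[Hao et~al.(2026)]{hao} Y. Hao, G. Jiang, and S. Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839, 2026.
\bibitem[Huang et~al.(2024)]{huang} A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy, and D. J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. arXiv:2407.13399, 2024.
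\bibitem[Ji et~al.(2026)]{ji} K. Ji, Q. Di, H. Zhao, Q. Zhao, and Q. Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
\bibitem[Ji et~al.(2024)]{spac} X. Ji, S. Kulkarni, M. Wang, and T. Xie. Self-play with adversarial critic: Provable and scalable offline alignment for language models. arXiv:2406.04274, 2024.
\bibitem[Liu et~al.(2024)]{liu} Z. Liu, M. Lu, S. Zhang, B. Liu, H. Guo, Y. Yang, J. Blanchet, and Z. Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. \emph{NeurIPS}, 2024.
\bibitem[Nguyen-Tang and Arora(2024)]{nguyen} T. Nguyen-Tang and R. Arora. On sample-efficient offline reinforcement learning: Data diversity, posterior sampling, and beyond. arXiv:2401.03301, 2024.
\bibitem[Rafailov et~al.(2023)]{rafailov} R. Rafailov, A. Sharma, E. Mitchell, C. D. Manning, S. Ermon, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
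\bibitem[Song et~al.(2024)]{song} Y. Song, G. Swamy, A. Singh, J. A. Bagnell, and W. Sun. The importance of online data: Understanding preference fine-tuning via coverage. \emph{NeurIPS}, 2024.
\bibitem[Syed and Schapire(2007)]{syed} U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NeurIPS}, 2007.
\bibitem[Xie et~al.(2021)]{xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Zhan et~al.(2023)]{zhan} W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.
\bibitem[Zhang(2006)]{zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.
\bibitem[Zhao et~al.(2025)]{zhao} Q. Zhao, K. Ji, H. Zhao, T. Zhang, and Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.
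\end{thebibliography}

\appendix

\section{Analysis of \DZ}\label{app:upper}

Let $\psi(u)=\min\{|u|,u^2/\beta\}$. Since $C^\star,C^\star_\infty\ge1$, we have $\psi(\eN)\le\cE(\pi^\star)$. We need two more elementary facts.

First, Cauchy--Schwarz gives $\ip{\pi^\star}{|g|}\le\sqrt{C^\star}\|g\|$, and clearly $\ip{\pi^\star}{g^2}\le C^\star_\infty\|g\|^2$, whenever the coefficients are finite. Thus, for $k\ge1$,
\begin{equation}\label{eq:transfer}
\|g\|\le k\eN\quad\Longrightarrow\quad\ip{\pi^\star}{\psi(g)}\le k^2\cE(\pi^\star).
\end{equation}
Second, for policies $p,p'$ with full support and $s\in[0,1]$,
\begin{equation}\label{eq:stable}
|\Delta_{\log(p'/p)}|\le s\quad\Longrightarrow\quad|p'-p|\le2s\,p\quad\text{pointwise}.
\end{equation}
Indeed, at each prompt $\log(p'/p)$ has a nonnegative maximum and a nonpositive minimum. Hence $|\log(p'/p)|\le s$, and $e^s-1\le2s$.

\subsection{Proof of Lemma~\ref{lem:pess}: pessimism on average}

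Let $Y_t=\frac1L\sum_\ell\langle p_t,w^\alpha_{\pi_t^\ell}\rangle$, and define
\[
M_t=\frac{\exp(\eta\sum_{s\le t}Y_s)}{q_{t+1}(\pi^\circ)},\qquad M_0=|\V|.
\]
We show that $M_t$ is a supermartingale. Fix $t$, and take all expectations conditionally on the rounds before $t$. Draw an auxiliary member $\pi'\sim q_t$, independent of the ensemble and of $Z_t$, and put
\[
U=Y_t-f_{\pi'}(Z_t)+f_{\pi^\circ}(Z_t).
\]
The update of $q_t$ gives
\[
\frac{M_t}{M_{t-1}}=e^{\eta Y_t}\sum_{\pi}q_t(\pi)e^{-\eta f_\pi(Z_t)+\eta f_{\pi^\circ}(Z_t)},
\]
so it suffices to prove $\E e^{\eta U}\le1$.

Let $p'$ be the normalized geometric mean of $\pi',\pi_t^2,\dots,\pi_t^L$. Then $|\Delta_{\log(p'/p_t)}|\le2R/(\beta L)\le\alpha/4$, so \eqref{eq:stable} gives $|p'-p_t|\le\frac\alpha2p_t$. Exchanging $\pi_t^1$ and $\pi'$ preserves the joint law of the members. Therefore
\[
\E f_{\pi'}(Z_t)=\E\ip{p_t}{f_{\pi'}}=\E\ip{p'}{f_{\pi_t^1}},
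\]
and the same holds with $|f|$ in place of $f$.

Let $\bar m=\E\langle p_t,m_{\pi_t^1}\rangle$. By symmetry among the members, $\E Y_t=\E\langle p_t,f_{\pi_t^1}-f_{\pi^\circ}\rangle-\alpha\bar m$ and $\E|Y_t|\le2\bar m$. It follows that
\[
\E U=\E\ip{p_t-p'}{f_{\pi_t^1}}-\alpha\bar m\le-\frac{\alpha}{2}\bar m,\qquad
\E|U|\le2\bar m+\frac32\bar m\le4\bar m .
\]
Also $|U|\le8R+4R=12R$. Hence $\E U^2\le48R\bar m$ and $\eta|U|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E e^{\eta U}\le1-\frac{\eta\alpha}{2}\bar m+48\eta^2R\,\bar m=1 .
\]
By Markov's inequality, $M_T\le3|\Pi|/\delta$ with probability at least $1-\delta/3$. Since $q_{T+1}(\pi^\circ)\le1$, on this event $\frac1T\sum_tY_t\le\iota/(\eta T)=192R\iota/(\alpha N)$. \qed

\subsection{Proof of Lemma~\ref{lem:conv}: from suboptimality to the dead-zone loss}

Let $\clip(u)=u-\phi(u)\in[-\beta/16,\beta/16]$. Put $w=w_\pi^{\alpha_0}$ and
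\[
h=\zeta+\clip(g_{\pi^\circ})-\clip(g_\pi)-\alpha_0m_\pi .
\]
Then $h-w=\zeta+g_{\pi^\circ}-g_\pi$. This differs from $r^\star(x,a)-r_\pi(x,a)$ by a function of $(x,b)$ alone, so
\begin{equation}\label{eq:split}
\ip{\pi^\star-p}{r^\star-r_\pi}=\ip{\pi^\star-p}{h}-\ip{\pi^\star}{w}+\ip{p}{w}.
\end{equation}

\emph{The first term.} Since $\zeta\ge0$ and $\alpha_0m_\pi\le\beta/8$, we have $h\ge-\beta/4$. Thus $z=2h/\beta\ge-1/2$. Apply the Donsker--Varadhan inequality to the laws of $(x,a,b)$ under $\pi^\star$ and under $p$, whose divergence is $\KL(\pi^\star,p)$:
\[
\ip{\pi^\star}{\log(1+z)}\le\KL(\pi^\star,p)+\log\ip{p}{1+z}\le\KL(\pi^\star,p)+\ip{p}{z}.
\]
For $z\ge-1/2$ we have $z-\log(1+z)\le\min\{|z|,z^2\}$. Rearranging and multiplying by $\beta/2$ gives
\[
\ip{\pi^\star-p}{h}\le\frac\beta2\KL(\pi^\star,p)+2\ip{\pi^\star}{\psi(h)}.
\]
Because $|\clip(u)|+\alpha_0|\phi(u)|\le|u|$, we have $|h|\le\zeta+|g_{\pi^\circ}|+|g_\pi|$. As $\xi\le\eN$, this gives $\|h\|\le63\eN$. By \eqref{eq:transfer}, $\ip{\pi^\star}{\psi(h)}\le63^2\cE(\pi^\star)$.

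\emph{The second term.} The inequality $(|u|-\tau)_+\le u^2/(4\tau)$ with $\tau=\beta/16$, together with $|\phi(u)|\le|u|$, gives $|\phi|\le4\psi$. Hence $|w|\le2m_\pi\le8\psi(g_\pi)+8\psi(g_{\pi^\circ})$. By \eqref{eq:transfer}, $-\ip{\pi^\star}{w}\le16\cdot31^2\cE(\pi^\star)$.

Substituting in \eqref{eq:split} proves the lemma with $c_0=2\cdot63^2+16\cdot31^2$. \qed

\subsection{Proof of Lemma~\ref{lem:mle}: accuracy of the candidates}

On $[-R,R]$ we have $e^{-R}/4\le\sigma'\le1/4$. The function $\vartheta=\arcsin\sqrt\sigma$ has derivative $\frac12\sqrt{\sigma'}\ge e^{-R/2}/4$ there. Since $\cos y\le1-\frac25y^2$ when $|y|$ is at most a right angle, all $u,v\in[-R,R]$ satisfy
\[
\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}=\cos(\vartheta(u)-\vartheta(v))\le1-\frac{e^{-R}(u-v)^2}{40}.
\]
Let $d_\pi=\|\Delta_{r_\pi}-\Delta_{r^\star}\|$. By independence of the records,
\[
\E\exp\big(-\tfrac12(\cL(r_\pi)-\cL(r^\star))\big)\le\exp(-Te^{-R}d_\pi^2/40).
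\]
Markov's inequality and a union bound give, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:mle1}
\cL(r_\pi)-\cL(r^\star)\ge\frac{Ne^{-R}d_\pi^2}{40}-2\iota\qquad\text{for all }\pi\in\Pi .
\end{equation}
In the other direction,
\[
\frac{\sigma(u)^2}{\sigma(v)}+\frac{\sigma(-u)^2}{\sigma(-v)}=1+\frac{(\sigma(u)-\sigma(v))^2}{\sigma'(v)}\le1+\frac{e^R(u-v)^2}{4}.
\]
We have $d_{\pi^\circ}^2=\|\Delta_\zeta\|^2\le2\xi^2$, so $\E\exp(\cL(r_{\pi^\circ})-\cL(r^\star))\le\exp(Ne^R\xi^2)$. With probability at least $1-\delta/3$, therefore,
\begin{equation}\label{eq:mle2}
\cL(r_{\pi^\circ})-\cL(r^\star)\le\iota .
\end{equation}
Suppose that both events hold. Then $\cL(r_{\pi^\circ})\le\cL(r^\star)+\iota\le\cL(r_{\hat\pi})+3\iota$, so $\pi^\circ\in\V$. For $\pi\in\V$, \eqref{eq:mle2} gives $\cL(r_\pi)\le\cL(r_{\pi^\circ})+3\iota\le\cL(r^\star)+4\iota$. Then \eqref{eq:mle1} gives $d_\pi^2\le240\eN^2$. Finally, $\|g_\pi\|\le d_\pi+d_{\hat\pi}\le31\eN$. \qed

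\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tab}}

If $\beta+\rho\le32R$, then $\alpha\ge(\beta+\rho)/(32R)$, which gives the bound on $L$. Otherwise $\alpha=1$ and $\beta>31R$, so $L=1$.

The first inequality of the theorem is concavity of $J_\beta$. For the second, work on the events of Lemmas~\ref{lem:mle} and~\ref{lem:pess}, which hold together with probability at least $1-\delta$. Neither event depends on $\pi^\star$.

Up to a function of $x$, we have $r_{p_t}=\frac1L\sum_\ell r_{\pi_t^\ell}$. Insert this in \eqref{eq:identity} and apply Lemma~\ref{lem:conv} to each member. This yields
\[
\frac1T\sum_t\big(J_\beta(\pi^\star)-J_\beta(p_t)\big)\le c_0\cE(\pi^\star)+W,\qquad
W=\frac1{TL}\sum_{t,\ell}\ip{p_t}{w^{\alpha_0}_{\pi_t^\ell}}.
\]
It remains to show $W\le c\,\psi(\eN)+\rho$. We use $R^2\le e^R$ and distinguish three cases.

\emph{Case $\beta\ge32R$.} Every margin lies in the dead zone, so $W=0$.

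\emph{Case $\beta<32R$ and $\iota>N$.} Here $R\le\eN$ and $R\le32R^2/\beta\le32\eN^2/\beta$. Thus $W\le4R\le128\psi(\eN)$.

\emph{Case $\beta<32R$ and $\iota\le N$.} Since $w_\pi^{\alpha_0}\le w_\pi^\alpha+4R(\alpha-\alpha_0)$, Lemma~\ref{lem:pess} gives
\[
W\le\frac{192R\iota}{\alpha N}+4R(\alpha-\alpha_0).
\]
If $\alpha\le(\beta+\rho)/(32R)$, the last term is at most $\rho$. Otherwise $\alpha=\sqrt{\iota/N}$, and it is at most $4R\alpha=4R\iota/(\alpha N)$. Finally, $\alpha\ge\max\{\beta/(32R),\sqrt{\iota/N}\}$ implies
\[
\frac{R\iota}{\alpha N}\le\min\left\{R\sqrt{\frac\iota N},\ \frac{32R^2\iota}{\beta N}\right\}\le32\psi(\eN).
\]
This proves the theorem.

For the corollary, let $\xi=(Ne^R)^{-1/2}$. Let $\Pi$ consist of the policies proportional to $\piref\,e^{r/\beta}$, where $r$ takes values in $\xi\mathbb Z\cap[0,R]$. Rounding $r^\star$ down to this grid gives $\pi^\circ$ with $0\le\zeta\le\xi$, so Assumption~\ref{ass} holds. Moreover $Ne^R\xi^2=1$ and
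\[
\log|\Pi|\le|\X||\A|\log(1+R/\xi)\le|\X||\A|(R+\log2N),
\]
which is the claimed bound on $\eN^2$. \qed

\subsection{Proof of Theorem~\ref{thm:erm}: training by minimization}

Condition on records $T+1,\dots,N$, and assume the event of Lemma~\ref{lem:mle}. Here $\alpha_0=\beta/(32R)$, and the batch size is $n=\lfloor T/S\rfloor\ge N/(4S)$. Up to a function of $x$,
\begin{equation}\label{eq:rec}
r_{p_t}=(1-\theta)r_{p_{t-1}}+\theta r_{\pi_t}.
\end{equation}
By induction, $|\Delta_{r_{p_t}}|\le R$ for all $t$.

\emph{Each member is pessimistic.} Condition on the rounds before $t$ and fix $\pi\in\V$. Put $D=f_\pi-f_{\pi^\circ}$ and $\eta'=\alpha_0/(8R)$. Then $\eta'|D|\le1$ and $D^2\le4Rm_\pi$, so
\[
\ip{p_{t-1}}{e^{-\eta'D}}\le1-\eta'\ip{p_{t-1}}{D-4R\eta'm_\pi}\le\exp\left(-\eta'\ip{p_{t-1}}{w_\pi^{\alpha_0/2}}\right).
\]
Hence the sum of $D$ over batch $t$ is nonpositive with probability at most $\exp(-n\eta'\langle p_{t-1},w_\pi^{\alpha_0/2}\rangle)$. For $\pi=\pi_t$ this sum is nonpositive, because $\pi^\circ\in\V$. A union bound over $\pi$ and $t$ shows that, with probability at least $1-\delta/3$, all rounds satisfy
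\[
\ip{p_{t-1}}{w_{\pi_t}^{\alpha_0/2}}\le\frac{\log(3S|\Pi|/\delta)}{n\eta'}\le\Gamma:=\frac{1024R^2S\log(3S|\Pi|/\delta)}{\beta N}.
\]
By \eqref{eq:rec}, $|\Delta_{\log(p_t/p_{t-1})}|\le2R\theta/\beta=\alpha_0/8$. So \eqref{eq:stable} gives $|p_t-p_{t-1}|\le\frac{\alpha_0}4p_{t-1}$. Since $|w_\pi^{\alpha_0}|\le2m_\pi$,
\[
\ip{p_t}{w_{\pi_t}^{\alpha_0}}\le\ip{p_{t-1}}{w_{\pi_t}^{\alpha_0}+\tfrac{\alpha_0}2m_{\pi_t}}=\ip{p_{t-1}}{w_{\pi_t}^{\alpha_0/2}}\le\Gamma .
\]

\emph{The remaining terms telescope.} Let $K_t=\KL(\pi^\star,p_t)$. By \eqref{eq:rec},
\[
\ip{\pi^\star-p_t}{r_{\pi_t}-r_{p_t}}=\frac{\beta(1-\theta)}{\theta}\ip{\pi^\star-p_t}{\log\frac{p_t}{p_{t-1}}}\le\frac{\beta(1-\theta)}{\theta}(K_{t-1}-K_t).
\]
Combining this with \eqref{eq:identity} and Lemma~\ref{lem:conv}, applied with $\pi=\pi_t$ and $p=p_t$, gives
\[
J_\beta(\pi^\star)-J_\beta(p_t)\le c_0\cE(\pi^\star)+\Gamma+\frac{\beta(1-\theta/2)}{\theta}(\lambda K_{t-1}-K_t).
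\]
We have $\lambda\le1-\theta/2$, so $\lambda^S\le1/N$. Also $K_0-K_S=\ip{\pi^\star}{\log(p_S/p_0)}\le2R/\beta$. Therefore
\[
\sum_{t=1}^S\lambda^{S-t}(\lambda K_{t-1}-K_t)=\lambda^SK_0-K_S\le\lambda^S(K_0-K_S)\le\frac{2R}{\beta N}.
\]
The weights $\lambda^{S-t}$ sum to at least one. By concavity of $J_\beta$,
\[
J_\beta(\pi^\star)-J_\beta(\piout)\le c_0\cE(\pi^\star)+\Gamma+\frac{2R}{\theta N}.
\]
The last term is at most $\Gamma$, because $1/\theta\le S$ and $\beta\le R$. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:width}: the ensemble size}

In this instance, each member carries only a weak signal about the response that $\pidata$ would give. Set
\[
\gamma=\frac{20(\beta+\rho)}{R}\le\frac14,\qquad k=16\lceil e^{\rho/\beta}\rceil,\qquad M=\Big\lceil\frac{4L}{\gamma}\Big\rceil,\qquad K=\Big\lceil\frac{4N}{\gamma}\Big\rceil .
\]
Then $\beta+\rho\le\beta\log k\le4(\beta+\rho)$. The hypothesis on $L$ gives $M\le(R/\beta)^3$ and
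\begin{equation}\label{eq:info}
4L\gamma^2\le\frac{\beta+\rho}{4\beta}\le\frac{\log k}{4}.
\end{equation}

\emph{A random instance.} Let $\X=[K]$ and $\A=[k]$, with $\nu_0$ and $\piref$ uniform. Independently for each prompt $x$, draw $y(x)$ uniformly from $[k]$. Then draw independent bits
\[
z_j(x,a)\sim\mathrm{Bernoulli}\big(\tfrac12+\gamma\mathbf 1\{a=y(x)\}\big),\qquad j\in[M],\ a\in[k].
\]
Let $\pi_j(a|x)\propto e^{Rz_j(x,a)/\beta}$, and let $\pidata(\cdot|x)$ be the point mass at $y(x)$. Draw $j^\star$ uniformly from $[M]$, independently of everything else, and set $r^\star=Rz_{j^\star}$. Every such instance is realizable, and
\begin{equation}\label{eq:Jdata}
\E J_\beta(\pidata)=R\big(\tfrac12+\gamma\big)-\beta\log k .
\end{equation}
Each record equals $(X_n,y(X_n),y(X_n))$. Thus $j^\star$ is independent of the tuple formed by $y$, $z$, the data and the method's randomness.

\emph{The value of the method.} Let $X\sim\nu_0$ be a test prompt, and let $A$ be the method's response. Since the KL term is nonnegative, $\E J_\beta(\piout)\le R\,\E z_{j^\star}(X,A)$. The prompt $X$ occurs in the dataset with probability at most $N/K\le\gamma/4$.

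Condition on $X$, on everything seen in training and on the method's randomness, and suppose that $X$ is not in the dataset. The variables attached to $X$ still have their prior law. We only help the method by assuming that it queries exactly $L$ distinct members, and that a query to $j$ reveals the whole vector $z_j(X,\cdot)$.

Given $y(X)$, the $L$ answers are independent and identically distributed, however the indices are chosen. Each has KL divergence at most $4\gamma^2$ from a vector of fair bits. Their mutual information with $y(X)$ is therefore at most $4L\gamma^2$. By Fano's inequality, \eqref{eq:info} and $k\ge16$,
\[
\mathbb P(A=y(X))\le\frac{4L\gamma^2+\log2}{\log k}\le\frac12 .
\]
Given also $y(X)$ and the answers, the bit $z_j(X,A)$ has mean $\frac12+\gamma\mathbf 1\{A=y(X)\}$ for each unqueried $j$. The index $j^\star$ is queried with probability $L/M\le\gamma/4$. Bounding the bit by one when $j^\star$ is queried or $X$ is in the dataset, we obtain, unconditionally,
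\[
\E z_{j^\star}(X,A)\le\frac12+\frac\gamma2+\frac12\Big(\frac NK+\frac LM\Big)\le\frac12+\frac{3\gamma}4 .
\]
Together with \eqref{eq:Jdata}, this gives
\[
\E\big[J_\beta(\pidata)-J_\beta(\piout)\big]\ge\frac{R\gamma}{4}-\beta\log k\ge\beta+\rho .
\]
Some realization of $(y,z,j^\star)$ attains at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:rate}: the rate}

Let $\X=\{0,1,\dots,d\}$ and $\A=\{0,1\}$, and put
\[
m=\frac{C}{2C_\infty},\qquad s=\frac{C_\infty}{4}\sqrt{\frac{e^Rd}{CN}}\le\frac14 .
\]
Prompt $0$ has probability $1-m$ and zero rewards, and both $\piref$ and $\pidata$ are uniform there. Each prompt $x\ge1$ has probability $m/d$. At these prompts, for $v\in\{\pm1\}^d$, set
\[
\pidata(1|x)=\frac1{C_\infty},\qquad\piref(1|x)=\sigma\Big(-\frac{R-s}{\beta}\Big),\qquad r_v(x,0)=0,\qquad r_v(x,1)=R-s+sv_x .
\]
The optimal policy for $r_v$ has $\pi_v(1|x)=\sigma(sv_x/\beta)$ for $x\ge1$. Let $\Pi=\{\pi_v\}$. Each $\pi_v$ has $C^\star_\infty\le C_\infty$ and $C^\star\le1+mC_\infty\le C$.

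Suppose that $v$ and $v'$ differ only at $x$. A record distinguishes them only if it has prompt $x$ and two different responses, which has probability at most $2m/(dC_\infty)$. The two possible margins are $R$ and $R-2s$, and $\sigma'\le e^{1/2-R}$ between them. The KL divergence between the two label distributions is thus at most $\frac12(2s)^2e^{1/2-R}$. For the whole dataset it is at most
\[
N\cdot\frac{2m}{dC_\infty}\cdot2s^2e^{1/2-R}=\frac{\sqrt e}{8}<\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$.

Draw $v$ uniformly. Let $\hat v_x=1$ if $\piout(1|x)\ge1/2$, and $\hat v_x=-1$ otherwise. The last bound gives $\mathbb P(\hat v_x\ne v_x)\ge1/4$ for each $x\ge1$. The fraction of wrong coordinates lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Fix a $v$ for which this holds.

The suboptimality equals $\beta\KL(\piout,\pi_v)$. At a wrong coordinate, the divergence of $\piout(\cdot|x)$ from $\pi_v(\cdot|x)$ is at least that of the uniform distribution, which is $\log\cosh(s/(2\beta))$. Using $\log\cosh y\ge\frac13\min\{y,y^2\}$ for $y\ge0$, we conclude that with probability at least $1/7$,
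\[
J_\beta(\pi_v)-J_\beta(\piout)\ge\frac{m}{96}\min\Big\{s,\frac{s^2}{\beta}\Big\}
\ge\frac1{3072}\min\left\{\sqrt{\frac{Ce^Rd}{N}},\ \frac{C_\infty e^Rd}{\beta N}\right\},
\]
as claimed. \qed

\end{document}
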